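\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\oA{\overline{\mathcal{A}}}
\newcommand\oB{\overline{\mathcal{B}}}
\newcommand\oF{\overline{F}}
\newcommand\ot{\overline{\vartheta}}
\newcommand\Jref{J^{\mathrm{ref}}}

\title{A Short Lyapunov Proof of Local Stability for Stochastic Deception\\ in Games with Quadratic Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In model-free Nash equilibrium seeking (NES), a player who observes the random probing signal of an opponent can use it to move the operating point of the game. Tang, Krstic and Poveda showed that this mechanism is locally stable, in a weak stochastic sense, as the probing becomes fast. Their setting has quadratic costs, attainable target payoffs, small amplitudes and integral gains, and probes that are nonzero bounded odd functions of Ornstein--Uhlenbeck processes. We give a short, self-contained proof of their theorem. It invokes no stochastic averaging, singular perturbation or ergodic theorem, and it never compares the state with an averaged trajectory. Adding one term to a Lyapunov function bounds every sample path by the running integral of a fixed function of the noise, and a variance estimate shows that this integral is small. The almost sure and the in-probability conclusions then follow together, with an explicit time horizon. We normalize the demodulation gain as the original proof does. The printed definition of this gain lacks a reciprocal, and a two-player example shows that the correction is necessary.
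\end{abstract}

\section{Introduction}
\subsection{Motivation}
Agents who can measure their costs, but have no model of them, must learn by experiment. In the NES algorithms of \citet{FKB} and \citet{LK}, each player perturbs its action with a private signal, sinusoidal in the former work and random in the latter, and correlates that signal with its measured cost. Such schemes are vulnerable once the signals cease to be private. \citet{TJCKP} showed that a player who copies the sinusoid of a victim into its own action biases the victim's gradient estimate, and can regulate its own payoff by tuning the strength of the copy with an integrator. This form of \emph{deception} was extended to Ornstein--Uhlenbeck (OU) probing by \citet{TKP}. It has since been studied for discrete-time bandit learning \citep{TAP} and for gradient play on manifolds \citep{AKP}.

This paper concerns the stability theorem of \citet[Theorem~4]{TKP}. Its original proof combines three general results. A product ergodicity lemma of \citet{LK} justifies the average system. Singular perturbation theory, used as in \citet{TJCKP}, gives exponential stability of that system. The multi-input stochastic averaging theorem of \citet{LK} then transfers stability to the random trajectories. Most of the work takes place inside these results. The later papers mentioned above treat different dynamics, and we know of no other proof of the theorem.

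\subsection{Contributions}
We prove the theorem directly, with the gain normalization used in its original proof (see Remark~\ref{rem:gamma}). The simplification comes from the fact that the vector field is a \emph{polynomial in the probing signals}. Hence the noise contributes to the derivative of a Lyapunov function $V$ a single product $p(\zeta)^\top g(\eta)$, where $\zeta$ is the state, $\eta$ is the noise, and $g$ is bounded and centered. Subtracting $p(\zeta)^\top\int_0^t g(\eta)\,ds$ from $V$ cancels this product exactly. The averaging theorem is thereby replaced by one scalar differential inequality, and probability is needed only to bound an integral that does not involve the state. The same argument supplies an explicit time horizon, where the original statement asserts only that one exists.

The individual tools are classical. We use the average vector field and the implicit function theorem as do \citet{TKP}. Our $V$ is a composite Lyapunov function in the sense of \citet{SK}. The added term is a pathwise form of the perturbed Lyapunov function method of \citet{BP} and \citet{Ku}, and is close to the deterministic constructions of \citet{MMQ}. The bound on the integral uses Rajchman's subsequence proof of the strong law of large numbers. Our contribution is the short and complete proof that results from combining them.

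\section{Preliminaries}
We write $[N]=\{1,\dots,N\}$, and $e_1,\dots,e_N$ for the standard basis of $\R^N$. The symbol $|\cdot|$ stands for the Euclidean norm and its operator norm, $[b]_i$ for the $i$-th entry of a vector, and $Dh$ for the Jacobian of a map $h$. A square matrix $H$ is \emph{Hurwitz} if its eigenvalues have negative real parts. In that case $Q=2\int_0^\infty e^{sH^\top}e^{sH}ds$ is positive definite and satisfies
\begin{equation}\label{lyap}
 y^\top QHy=-|y|^2\qquad\text{for all }y.
\end{equation}
The letter $c$ denotes a finite deterministic constant that may change from line to line.

\section{Problem Formulation}
We recall the model of \citet{TKP}. Player $i\in[N]$ has action $x_i\in\R$ and cost
\begin{equation}\label{cost}
 J_i(x)=\tfrac12x^\top A_ix+b_i^\top x+c_i,\qquad A_i=A_i^\top .
\end{equation}
The players explore using the OU processes
\begin{equation}\label{ou}
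 \vartheta_i\,d\eta_i=-\eta_i\,dt+\sqrt{\vartheta_i}\,q_i\,dW_i,\qquad \vartheta_i=\vartheta\ot_i,
\end{equation}
where $q_i,\ot_i>0$ are fixed, $\vartheta>0$ is small, and the $W_i$ are independent standard Brownian motions. The initial value $\eta(0)$ is arbitrary and fixed. (A random value independent of the Brownian motions is covered by conditioning.) The invariant law $\mu$ of $\eta$ is the product of the centered Gaussian laws with variances $q_i^2/2$.

An almost sure limit as $\vartheta\to0$ requires all these processes to be defined on one probability space. As in the original proof, we take $\eta(t)=Z(t/\vartheta)$, where $Z$ solves \eqref{ou} with $\vartheta=1$. One could instead keep the same $W_i$ for every $\vartheta$. The original proof does not address that reading, and Appendix~\ref{app} shows that the theorem holds for it too.

Player $i$ picks an amplitude $a_i>0$, a gain $k_i>0$, and a bounded odd Borel function $f_i$ that is not almost everywhere zero. We set
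\begin{equation}\label{gamma}
 m_i=\int f_i(z_i)^2\,\mu(dz),\qquad \gamma_i=1/m_i .
\end{equation}
The deceptive players form the set $\mathcal D=\{d_1,\dots,d_n\}$. Each $i\in\mathcal D$ has victims $\mathcal D_i\subset[N]\setminus\{i\}$, a target cost $\Jref_i$, and a deception gain $\delta_i$ with which it adds the probes of its victims to its own action. The probe of player $j$ therefore moves the action profile in the direction
\[
 v_j(\delta)=e_j+\sum_{i\in\mathcal D:\,j\in\mathcal D_i}\delta_ie_i,\qquad \delta=(\delta_{d_1},\dots,\delta_{d_n}).
\]
With $\varepsilon,\varepsilon_i>0$, the deceptive NES dynamics are
\begin{subequations}\label{dyn}
\begin{align}
 x&=u+\sum_{j\in[N]}a_jf_j(\eta_j)\,v_j(\delta),\\
 \dot u_i&=-\frac{\gamma_ik_i}{a_i}f_i(\eta_i)J_i(x),\qquad i\in[N],\\
 \dot\delta_i&=\varepsilon\varepsilon_i\bigl(J_i(x)-\Jref_i\bigr),\qquad i\in\mathcal D.
\end{align}
\end{subequations}
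We abbreviate them as $\dot\zeta=F(\zeta,\eta(t))$, with $\zeta=(u,\delta)$. On each sample path the right-hand side is a polynomial in $\zeta$ with bounded measurable coefficients. So there is a unique absolutely continuous solution, and it exists for as long as it stays bounded.

\begin{remark}\label{rem:gamma}
Equation (4) of \citet{TKP} reads $\gamma_i=m_i$, whereas the step from (26) to (27) in their proof uses $\gamma_im_i=1$, and in particular $m_i>0$. We follow the proof. Any other choice of $\gamma_i>0$ amounts to replacing $k_i$ by $\gamma_im_ik_i$, so it is covered once the same replacement is made in Definition~\ref{def} below. Without that replacement, the theorem is false for $\gamma_i=m_i$; see Section~\ref{sec:ex}.
\end{remark}

The following lemma contains all that we need to know about the noise.

\begin{lemma}\label{lem}
Let $g$ be a bounded Borel function on $\R^N$, possibly vector valued, with $\int g\,d\mu=0$. Let $S(\tau)=\int_0^\tau g(Z(s))\,ds$. Then $\Xi:=\sup_{\tau>0}\tau^{-3/4}|S(\tau)|$ is finite almost surely.
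\end{lemma}
\begin{proof}
We may assume that $g$ is scalar and $|g|\le1$. Let $\Pi_sg(z)=\E[g(Z(s))\mid Z(0)=z]$. Given $Z(0)=z$, the $Z_i(s)$ are independent Gaussians with means $e^{-s/\ot_i}z_i$ and variances $\frac12q_i^2(1-e^{-2s/\ot_i})$. Differentiating their density in $z$ gives
\begin{equation}\label{grad}
 |\nabla\Pi_sg|\le c\beta(s),\qquad \beta(s):=\max_i\,(e^{2s/\ot_i}-1)^{-1/2}.
\end{equation}
Since $\int\Pi_sg\,d\mu=0$, it follows that $|\Pi_sg(z)|\le c\beta(s)(1+|z|)$. Now $\beta$ is integrable on $(0,\infty)$ and $\E|Z(r)|$ is bounded, so the Markov property yields
\[
 \E S(\tau)^2=2\int_0^\tau\!\!\int_0^{\tau-r}\E\bigl[g(Z(r))\,\Pi_sg(Z(r))\bigr]\,ds\,dr\le c\tau .
\]
Thus $\sum_{l\ge1}l^{-9/2}S(l^3)^2$ has finite mean, and $S(l^3)=o(l^{9/4})$ almost surely. The claim follows because $S$ is $1$-Lipschitz, $S(0)=0$, and $(l+1)^3-l^3\le7l^2$.
\end{proof}

To describe the operating point, define the matrix $\oA(\delta)$ and the vector $\oB(\delta)$ of the perturbed pseudogradient by
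\begin{equation}\label{pg}
 [\oA(\delta)u+\oB(\delta)]_i=v_i(\delta)^\top\nabla J_i(u),\qquad u\in\R^N,\ i\in[N].
\end{equation}
Let $K=\operatorname{diag}(k_1,\dots,k_N)$. Where $\oA(\delta)$ is invertible, let $h(\delta)=-\oA(\delta)^{-1}\oB(\delta)$, and define $\xi(\delta)\in\R^n$ by $[\xi(\delta)]_k=\varepsilon_{d_k}J_{d_k}(h(\delta))$.

\begin{definition}[\citealp{TJCKP,TKP}]\label{def}
The vector $\Jref$ is \emph{attainable} if, for some $\delta^\circ\in\R^n$, the matrices $-K\oA(\delta^\circ)$ and $D\xi(\delta^\circ)$ are Hurwitz and $J_i(h(\delta^\circ))=\Jref_i$ for all $i\in\mathcal D$.
\end{definition}

The theorem to be proved is the following.

\begin{theorem}[\citealp{TKP}]\label{thm}
Consider the system \eqref{cost}--\eqref{dyn}, with $\Jref$ attainable. For every $\tilde\varepsilon>0$ there is $a^*>0$ such that, whenever $\max_ia_i<a^*$, there is $\varepsilon^*>0$ with the following property. For each $\varepsilon\in(0,\varepsilon^*)$ there are $R,C,M>0$ and $\zeta^*=(u^*,\delta^*)$ such that, for every $\tilde r>0$ and every initial condition with $|\zeta_0-\zeta^*|<R$:
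\begin{enumerate}
\item $|J_i(u^*)-\Jref_i|<\tilde\varepsilon$ for all $i\in\mathcal D$.
\item Almost surely,
\[
 \lim_{\vartheta\to0}\ \inf\bigl\{t\ge0:|\zeta(t)-\zeta^*|>C|\zeta_0-\zeta^*|e^{-Mt}+\tilde r\bigr\}=\infty .
\]
\item With $T(\vartheta)=\lceil\vartheta^{-1/4}\rceil$ for $\vartheta\in(0,1)$,
\[
 \lim_{\vartheta\to0}\ \mathbb P\bigl(|\zeta(t)-\zeta^*|\le C|\zeta_0-\zeta^*|e^{-Mt}+\tilde r\ \text{ for all }t\in[0,T(\vartheta)]\bigr)=1 .
\]
\end{enumerate}
\end{theorem}

The original statement leaves $T(\vartheta)\to\infty$ unspecified. It also assumes that $\oA(0)$ is strictly diagonally dominant with positive diagonal, which is not needed once $\Jref$ is attainable.

\section{Pathwise Analysis of the Dynamics and Proof of Convergence}\label{sec:proof}

\paragraph{Step 1: The operating point.}
Write $f_j$ for $f_j(z_j)$. At the noise value $z$, the costs are
\begin{equation}\label{taylor}
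 J_i(x)=J_i(u)+\sum_ja_jf_j\,v_j^\top\nabla J_i(u)+\frac12\sum_{j,l}a_ja_lf_jf_l\,v_j^\top A_iv_l .
\end{equation}
Under $\mu$ the $f_j$ are independent and symmetric. So products of one or three of them have mean zero, while $f_jf_l$ has mean $m_j$ if $j=l$ and mean zero otherwise. By \eqref{gamma} and \eqref{pg},
\[
 \oF(\zeta):=\int F(\zeta,z)\,\mu(dz)=
 \begin{bmatrix}-K\bigl(\oA(\delta)u+\oB(\delta)\bigr)\\ \varepsilon\Psi_a(u,\delta)\end{bmatrix},
\]
where
\[
 [\Psi_a(u,\delta)]_k=\varepsilon_{d_k}\Bigl(J_{d_k}(u)-\Jref_{d_k}+\frac12\sum_ja_j^2m_j\,v_j(\delta)^\top A_{d_k}v_j(\delta)\Bigr).
\]
The map $\psi_a(\delta):=\Psi_a(h(\delta),\delta)$ is smooth in $(a,\delta)$ near $(0,\delta^\circ)$. It satisfies $\psi_0(\delta^\circ)=0$, and $D\psi_0(\delta^\circ)=D\xi(\delta^\circ)$ is invertible. By the implicit function theorem, $\psi_a$ has a zero $\delta^*$ that tends to $\delta^\circ$ as $a\to0$. Put $u^*=h(\delta^*)$. By continuity, there is $a^*>0$ such that, for $\max_ia_i<a^*$, item~1 holds and both $-K\oA(\delta^*)$ and $D\psi_a(\delta^*)$ are Hurwitz. None of these choices involves $\varepsilon$. Fix such an $a$.

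\paragraph{Step 2: A Lyapunov function.}
Let $Q_1$ and $Q_2$ be given by \eqref{lyap} for these two Hurwitz matrices, and set
\[
 y=u-h(\delta),\qquad w=\delta-\delta^*,\qquad V(\zeta)=y^\top Q_1y+w^\top Q_2w .
\]
Choose a closed ball $\mathcal N$ about $\zeta^*$, with radius $\rho>0$ so small that on $\mathcal N$ the map $h$ is smooth and
\[
 -2y^\top Q_1K\oA(\delta)y\le-|y|^2,\qquad 2w^\top Q_2\psi_a(\delta)\le-|w|^2 .
\]
Smooth maps are Lipschitz on $\mathcal N$. Hence on this ball $|\Psi_a-\psi_a|\le c|y|$, $|\psi_a|\le c|w|$, and $\alpha_1|\zeta-\zeta^*|\le\sqrt V\le\alpha_2|\zeta-\zeta^*|$ for some $\alpha_1,\alpha_2>0$. Therefore, for a constant $\kappa>0$ independent of $\varepsilon$,
\begin{align*}
 \nabla V^\top\oF
 &=-2y^\top Q_1K\oA(\delta)y+2\varepsilon w^\top Q_2\psi_a
   +2\varepsilon w^\top Q_2(\Psi_a-\psi_a)-2\varepsilon y^\top Q_1Dh\,\Psi_a\\
 &\le-|y|^2-\varepsilon|w|^2+\varepsilon\kappa|y|\,(|y|+|w|).
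\end{align*}
Fix $\varepsilon<\varepsilon^*:=2/(1+\kappa)^2$. Since $\kappa|y||w|\le\frac12\kappa^2|y|^2+\frac12|w|^2$, we obtain on $\mathcal N$
\begin{equation}\label{decay}
 \nabla V^\top\oF\le-\frac\varepsilon2\bigl(|y|^2+|w|^2\bigr)\le-2MV,\qquad M:=\frac{\varepsilon}{4\max(|Q_1|,|Q_2|)} .
\end{equation}
Set $C=\alpha_2/\alpha_1$ and $R=\rho/(2C)$.

\paragraph{Step 3: Cancelling the noise.}
By \eqref{taylor}, $F$ is a polynomial of degree at most three in $f_1,\dots,f_N$, with coefficients that are polynomials in $\zeta$. Let $g(z)$ be the vector of all monomials of degree at most three in $f_1,\dots,f_N$, each minus its mean under $\mu$. Then $g$ is bounded and centered, and $F(\zeta,z)=\oF(\zeta)+G(\zeta)g(z)$ for a polynomial matrix $G$. Define
\[
 p=G^\top\nabla V,\qquad I(t)=\int_0^tg(\eta(s))\,ds,\qquad U(t)=V(\zeta(t))-p(\zeta(t))^\top I(t).
\]
Let $|\zeta_0-\zeta^*|<R$. When $U$ is differentiated, the two terms $p^\top g$ cancel. Moreover, $p$, $Dp$ and $F$ are bounded for $\zeta\in\mathcal N$. So until $\zeta$ reaches the boundary of $\mathcal N$, inequality \eqref{decay} gives, for almost every $t$,
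\begin{equation}\label{key}
 \dot U=\nabla V^\top\oF-(Dp\,F)^\top I\le-2MV+c|I|\le-2MU+c|I| .
\end{equation}
Put $I^*(t)=\max_{s\le t}|I(s)|$. Multiplying \eqref{key} by $e^{2Mt}$, integrating, and using $|V-U|\le c|I|$, we get $V(\zeta(t))\le e^{-2Mt}V(\zeta_0)+cI^*(t)$. Taking square roots,
\begin{equation}\label{path}
 |\zeta(t)-\zeta^*|\le C|\zeta_0-\zeta^*|e^{-Mt}+L\sqrt{I^*(t)},
\end{equation}
where the constant $L$ does not depend on $t$, $\vartheta$, $\zeta_0$ or the sample path. If $L\sqrt{I^*(T)}\le\rho/2$, the right-hand side is less than $\rho$ for $t\le T$, so the boundary is not reached by time $T$. We have proved the deterministic implication
\begin{equation}\label{impl}
 L\sqrt{I^*(T)}\le\min(\tilde r,\rho/2)\quad\Longrightarrow\quad
 |\zeta(t)-\zeta^*|\le C|\zeta_0-\zeta^*|e^{-Mt}+\tilde r\ \text{ on }[0,T].
\end{equation}

Finally, $I(t)=\vartheta S(t/\vartheta)$, so Lemma~\ref{lem} gives
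\[
 I^*(T(\vartheta))\le\Xi\,\vartheta^{1/4}T(\vartheta)^{3/4}\le2\,\Xi\,\vartheta^{1/16}\longrightarrow0\qquad\text{a.s.}
\]
Thus, almost surely, the conclusion of \eqref{impl} holds with $T=T(\vartheta)$ for all sufficiently small $\vartheta$. This gives item~2 because $T(\vartheta)\to\infty$, and item~3 by bounded convergence. \qed

\begin{remark}
The proof in \citet{TKP} first establishes stability of the full average system at $a=0$ for a given $\varepsilon$, and then perturbs in $a$. Step~1 perturbs only the equation $\psi_a(\delta)=0$, which does not contain $\varepsilon$, so the parameters are chosen in the order in which the theorem lists them. Also, $\zeta^*$, $R$ and $C$ do not depend on $\varepsilon$, and one null set serves for all $\zeta_0$ and $\tilde r$.
\end{remark}

\section{Numerical Example}\label{sec:ex}
This section is not part of the proof. It illustrates Step~1 and justifies Remark~\ref{rem:gamma}. Let player~2 deceive player~1 in the game
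\[
 J_1(x)=x_1^2-x_1x_2+x_2^2+3x_2,\qquad J_2(x)=\tfrac12(x_1-2x_2)^2+x_1,
\]
with $k_1=k_2=\varepsilon_2=1$, $f_1=2\operatorname{sgn}$ and $f_2=\operatorname{sgn}$. Then $m_1=4$, $m_2=1$, and
\[
 \oA(\delta)=\begin{bmatrix}2-\delta&2\delta-1\\-2&4\end{bmatrix},\qquad
 \oB(\delta)=\begin{bmatrix}3\delta\\0\end{bmatrix},\qquad
 h(\delta)=\begin{bmatrix}-2\delta\\-\delta\end{bmatrix},\qquad \xi(\delta)=-2\delta .
\]
The matrix $\oA(0)$ is strictly diagonally dominant, and $\oA(\delta)$ has determinant $6$ and trace $6-\delta$. So $\Jref_2=-8$ is attainable, with $\delta^\circ=4$. Theorem~\ref{thm} applies, and $\delta^*$ is the zero near $4$ of
\[
 \psi_a(\delta)=8-2\delta+2a_1^2(2\delta-1)^2+2a_2^2 .
\]

Now take $\gamma_i=m_i$ instead, so that $K$ is replaced by $\operatorname{diag}(16,1)$ in $\oF$. Suppose that items~1 and~2 held with $\tilde\varepsilon=2$, for some $a$ and $\varepsilon$. By item~2, on each interval $[0,T]$ the solutions are almost surely bounded, and hence Lipschitz, uniformly for small $\vartheta$. Integration by parts then gives $\int_0^tG(\zeta)g(\eta)\,ds=O(I^*(T))$, which tends to zero. By the Arzel\`a--Ascoli theorem, the solution of $\dot\zeta=\oF(\zeta)$ from $\zeta_0$ obeys the exponential bound with $\tilde r=0$. So $\zeta^*$ is a stable equilibrium of $\oF$. In particular $u^*=h(\delta^*)$, and item~1 forces $3<\delta^*<5$. But then
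\[
 \operatorname{tr}D\oF(\zeta^*)=16(\delta^*-2)-4+8\varepsilon a_1^2(2\delta^*-1)>0,
\]
so $\zeta^*$ is unstable, a contradiction.

\section{Conclusion}
We have derived the local stability theorem for stochastic deception in quadratic games from a variance bound and the differential inequality \eqref{key}. The estimate \eqref{path} is deterministic and involves the probes only through the running integrals of their centered monomials. To treat other bounded probes with the same moments up to order three, it therefore suffices to show that these integrals are small.

\appendix
\section{Keeping the Brownian Motions Fixed}\label{app}
Section~\ref{sec:proof} is complete for the realization $\eta(t)=Z(t/\vartheta)$ used in the original proof. Here we show that Theorem~\ref{thm} also holds when \eqref{ou} is driven by the same $W$ for all $\vartheta$, that is, when
\begin{equation}\label{fixed}
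 \eta_i^\vartheta(s)=e^{-s/\vartheta_i}\eta_i(0)+q_i\vartheta_i^{-1/2}\int_0^se^{-(s-r)/\vartheta_i}\,dW_i(r).
\end{equation}
The integral is defined by parts, so it is continuous in $(s,\vartheta)$. We use a Poisson equation, as is standard in diffusion approximation \citep{PV}, and Kolmogorov's chaining argument.

Item~1 is deterministic, and item~3 depends only on the law of $\eta^\vartheta$ for each $\vartheta$. So both are already proved. By \eqref{impl}, item~2 follows if $I^*(T)\to0$ almost surely for each integer $T$. Since $I$ is Lipschitz uniformly in $\vartheta$, it is enough that $I(t)\to0$ almost surely for each rational $t$. Fix $t$. For a scalar Borel function $g$ with $|g|\le1$, put $\bar g=\int g\,d\mu$ and $X_g(\vartheta)=\int_0^t(g(\eta^\vartheta(s))-\bar g)\,ds$. It suffices to find a random variable $\Gamma_g\ge0$ such that
\begin{equation}\label{max}
 |X_g(\vartheta)|\le\Gamma_g\,\vartheta^{1/4}\ \text{ for all }\vartheta\in(0,1],\qquad \E\Gamma_g\le c .
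\end{equation}
In this appendix $c$ may depend on $t$, but not on $g$ or $\vartheta$.

First let $g$ be smooth with compact support. Then $\Phi=\int_0^\infty(\Pi_sg-\bar g)\,ds$ is $C^2$, and the generator of $Z$ maps it to $\bar g-g$. Differentiating the Gaussian density twice, as in \eqref{grad}, gives $|\nabla^2\Pi_sg|\le c\beta(s)^2$. Together with \eqref{grad}, this implies
\[
 |\nabla\Pi_sg(z)-\nabla\Pi_sg(z')|\le c\min\bigl(\beta(s),\beta(s)^2|z-z'|\bigr)\le c\beta(s)^{7/4}|z-z'|^{3/4}.
\]
Both $\beta$ and $\beta^{7/4}$ are integrable, so $|\nabla\Phi|\le c$ and $|\nabla\Phi(z)-\nabla\Phi(z')|\le c|z-z'|^{3/4}$. Write $\vartheta=e^{-\sigma}$ with $\sigma\ge0$, and let $\Sigma=\operatorname{diag}(q_i\ot_i^{-1/2})$. By It\^o's formula,
\[
 Y(\sigma):=\vartheta^{-1/2}X_g(\vartheta)
 =\vartheta^{1/2}\bigl(\Phi(\eta(0))-\Phi(\eta^\vartheta(t))\bigr)+\int_0^t\nabla\Phi(\eta^\vartheta(s))^\top\Sigma\,dW(s).
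\]
By \eqref{fixed} and the It\^o isometry, $\eta^\vartheta(s)$ and its derivative in $\sigma$ are bounded in $L^2(\mathbb P)$, uniformly in $s$ and $\sigma$. Indeed, the derivative of the $i$-th coordinate has mean $-(s/\vartheta_i)e^{-s/\vartheta_i}\eta_i(0)$ and variance at most $q_i^2\int_0^\infty(r-\frac12)^2e^{-2r}dr$. The bounds on $\nabla\Phi$, the It\^o isometry and Jensen's inequality now give
\[
 \|Y(\sigma)\|_{L^2}\le c,\qquad \|Y(\sigma)-Y(\sigma')\|_{L^2}\le c|\sigma-\sigma'|^{3/4}\quad\text{for }|\sigma-\sigma'|\le1 .
\]
On an interval $[l,l+1]$, the largest of the $2^j$ dyadic increments of $Y$ at scale $2^{-j}$ thus has mean absolute value at most $c\,2^{j/2}2^{-3j/4}$. Since $Y$ is continuous, summing over $j$ gives $\E\sup_{[l,l+1]}|Y|\le c$. Hence \eqref{max} holds with $\Gamma_g=\sum_{l\ge0}e^{-l/4}\sup_{[l,l+1]}|Y|$.

Finally, suppose that functions $g_j$ with $|g_j|\le1$ satisfy \eqref{max} and converge pointwise to $g$. By dominated convergence and Fatou's lemma, $g$ satisfies \eqref{max} with $\Gamma_g=\liminf_j\Gamma_{g_j}$ and the same $c$. A class of $[-1,1]$-valued functions that contains the smooth compactly supported ones and is closed under pointwise limits contains all the Borel ones. This proves \eqref{max}. \qed

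\end{document}
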